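# A short proof of consistency for predictive mean matching in data integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Czerniawska, Chlebicki, Chrostowski and Beręsewicz state three consistency theorems for mass imputation by predictive mean matching. This note replaces their three arguments by one Lipschitz inequality for the distance to the $k$-th nearest donor. The two theorems for a correctly specified model are false as printed, as we show by counterexamples. We therefore prove consistency under the hypotheses that the original arguments actually use. For predicted-to-predicted matching, those hypotheses include unproved bounds on the dependence between the fitted coefficient and the donor residuals. We also give conditions on the model and the estimator that remove the need for these bounds.

Keywords: consistency, estimated score, mass imputation, nearest neighbours, non-probability samples

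## 1 Introduction

A non-probability sample may record a study variable without representing the population, while a probability sample represents the population but records only covariates. Mass imputation uses the first sample to fill in the study variable in the second. The imputed value can be a regression prediction (Kim et al., 2021) or the outcome of a unit with similar covariates (Yang et al., 2021; Liu et al., 2026).

Predictive mean matching (PMM; Rubin, 1986; Little, 1988) imputes observed outcomes chosen through a fitted regression. The choice of donors then depends on their own outcomes, which complicates the analysis. Yang and Kim (2020) treat this problem for non-response with the local asymptotic technique of Abadie and Imbens (2016). Zeng et al. (2026) prove consistency of bias-corrected matching on fitted scores. Both papers assume that the score has compact convex support.

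Czerniawska et al. (2024), cited below as CCCB, make no such assumption. Their main result is the consistency of predicted-to-observed matching (PMM B, their Theorem 1) and of predicted-to-predicted matching (PMM A, their Theorem 2). Their Theorem 3 covers a misspecified model. We know of no other proof of these theorems. This note makes three contributions.

1. We show that their Theorems 1 and 2 are false as printed, so no proof of the printed statements is possible.
2. We prove all three consistency claims under the hypotheses used, explicitly or tacitly, in the original proofs. One lemma serves all three, and it needs neither uniform integrability nor a variance decomposition.
3. For PMM A, we replace the tacit moment bounds by conditions on the model and the estimator. These cover least squares and other estimating equations for continuous outcomes, without rounding the estimator or splitting the data.

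Several ideas are borrowed. The separation of matching error from weighted residuals follows Abadie and Imbens (2006, 2011). Convergence of neighbours on the support goes back to Cover and Hart (1967), and Chen and Han (2024) use a finite net for this purpose on compact supports. Rounding the estimator is Le Cam's device, applied to matching by Abadie and Imbens (2016). Lemma 2 is a change of measure like the max-information bounds of Dwork et al. (2015). Its use on two parts of the sample is modelled on sample splitting (Schick, 1986).

Section 2 sets out the notation and assumptions, Section 3 states the theorems, and Section 4 concludes. The counterexamples and proofs are in the Appendix.

## 2 Basic setup

### 2.1 Notation

The population consists of $N$ independent copies of $(X,Y)$, where $\mathbb E Y^2<\infty$. The population mean of the outcome is $\mu_y$. The non-probability sample $S_{\rm NP}$ contains $n$ *donors*, indexed by $j$ and $l$. The probability sample $S_{\rm P}$ contains $n_{\rm P}$ *recipients*, indexed by $i$.

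Both sample sizes tend to infinity with $N$. Limits of random variables are in probability. An estimator $\hat\mu$ is *consistent* if $\hat\mu-\mu_y\to0$.

Given the population, a unit enters $S_{\rm P}$ with probability $\pi_i>0$. Put $w_i=1/(N\pi_i)$. For every fixed $f\ge0$,

$$\mathbb E\sum_i w_if(X_i)=\mathbb Ef(X).\tag{1}$$

In particular, the sum is $O_P(1)$ when $f(X)$ is integrable.

The regression model is $m(x,b)$ with $b\in\mathbb R^p$, and $\hat\beta$ estimates $\beta_0$. We write

$$M=m(X,\beta_0),\qquad \varepsilon=Y-M,\qquad \hat y=m(X,\hat\beta),\qquad e=Y-\hat y,$$

with subscripts for individual units. The regression imputation estimator is $\hat\mu_{\rm MI}=\sum_iw_i\hat y_i$.

### 2.2 Predictive mean matching algorithms

Fix $k\ge1$. Each donor has a score, which is $s_j=\hat y_j$ for PMM A and $s_j=Y_j$ for PMM B. Recipient $i$ is matched to the $k$ donors $\nu(i,1),\dots,\nu(i,k)$ whose scores are closest to $\hat y_i$. Each recipient breaks ties by an independent random ordering of the donors.

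The donor weights and the estimator are

$$W_j=\sum_i\frac{w_i}{k}\sum_{t=1}^k\mathbf 1\{\nu(i,t)=j\},\qquad \hat\mu=\sum_jW_jY_j.$$

The two versions are denoted by $\hat\mu_A$ and $\hat\mu_B$. Note that $\sum_jW_j=\sum_iw_i=O_P(1)$.

Let $\mathcal F$ be the $\sigma$-field generated by the labels and covariates of both samples, the weights $w_i$ and the tie-breaking orderings. The estimator $\hat\beta$ is determined by $\mathcal F$ and the donor outcomes.

### 2.3 Assumptions

The first group of assumptions keeps the labels of CCCB.

- **(A1)** $\mathbb E[Y\mid X]=M$, the function $m$ is jointly continuous, and $\hat\beta\to\beta_0$.
- **(A2)** The population mean of $\varepsilon$ tends to zero.
- **(A3)** $|m(x,b)-m(x,b')|\le L(x)\|b-b'\|$ for $b,b'$ in an open ball $\mathcal U$ around $\beta_0$, and $\mathbb EL(X)<\infty$.
- **(A4)** For each open set $O$ with $\mathbb P[(X,Y)\in O]>0$, the probability that at least $k$ donors lie in $O$ tends to one.
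- **(B2′)** $\hat\beta-\beta_0=O_P(n^{-1/2})$.
- **(B3)** $Q:=\sum_jW_j^2\to0$.
- **(C1′)** $M\in\operatorname{supp}Y$ almost surely.

The second group is used only for PMM A.

- **(E1)** Given $\mathcal F$, the donor residuals $\varepsilon_j$ are independent and centred, with variances at most a constant $\sigma^2$.
- **(E2)** $\|\hat\beta-\beta_0\|\sum_jW_jL(X_j)\to0$.
- **(E3)** For some $\mathbb R^p$-valued function $h$, with probability tending to one $\hat\beta$ is a zero of
$$U(b)=\frac1n\sum_j\{Y_j-m(X_j,b)\}\,h(X_j,b).$$
The Lipschitz constant of $U$ on $\mathcal U$ is $O_P(1)$. There is an $\mathcal F$-measurable partition $S_{\rm NP}=B_1\cup B_2$ such that
$$\sup_{b\in\mathcal U}\Big\|\Big(\frac1n\sum_{j\in B_s}h(X_j,b)h(X_j,b)^\top\Big)^{-1}\Big\|=O_P(1),\qquad s=1,2.$$

### 2.4 Discussion regarding the assumptions

**Donor supply.** CCCB state (A4) for arbitrary events involving one recipient and $k$ other units. Taken literally, this includes the event that those units are not donors, which no donors can realise. Some restriction is therefore needed, and we retain only the events listed above. We do not use their (B1), which asks that recipients have donors with nearby covariates. Nor do we use the bounds $C_1\le N\pi_i/n_{\rm P}\le C_2$ in their (A5).

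CCCB also condition in (A4) on a given unit belonging to $S_{\rm P}$. Under (A5), this changes probabilities by at most a constant factor when $n_{\rm P}$ is non-random and the samples are independent given the population.

**Estimation.** Their (B2) is the expansion
$$\hat\beta-\beta_0=n^{-1}\sum_j\psi(Y_j,X_j)+o_P(n^{-1/2}),$$
with $\psi$ centred and square integrable. We keep only the rate (B2′), which they infer from it. Assumption (E1) expresses ignorable selection.

Assumption (E2) follows from the bound $\sum_jW_jL(X_j)=O_P(1)$ used in their proof. By the Cauchy–Schwarz inequality, it also follows from (B2′), (B3) and $n^{-1}\sum_jL(X_j)^2=O_P(1)$.

**Support.** Their (C1) says that $\operatorname{supp}Y\subset\operatorname{supp}m(X,b)$ for $b$ near $\beta_0$. Their proof needs observed outcomes near each prediction, which is the opposite inclusion (C1′). If $\operatorname{supp}Y$ is an interval, then (C1′) follows from (A1).

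The printed assumptions do not suffice.

**Proposition 1.** *Read (A4) as above. Each of the following can occur while $\hat\mu_{\rm MI}$ is consistent.*

1. *(A1)–(A5) and (C1) hold, but $\hat\mu_B$ is inconsistent.*
2. *(A1)–(A5) and (B1)–(B3) hold and $\hat\beta$ is the least squares estimator, but $\hat\mu_A$ is inconsistent.*
3. *(A1)–(A5), (B1)–(B3), (E1) and (E2) hold in a linear model with bounded outcomes, but $\hat\mu_A$ is inconsistent.*

The examples are in Appendix A. Their donors form a simple random sample, or are selected independently with probabilities at least $1/4$. Any reading of (A4) that admits these designs leads to the same conclusion.

## 3 Main results

### 3.1 Consistency under a correctly specified model

The strategy is to compare each matching estimator with $\hat\mu_{\rm MI}$. The difference consists of a matching error, which vanishes, and for PMM A a weighted sum of fitted residuals.

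**Theorem 1.** *Under (A1), (A3), (A4) and (C1′), we have $\hat\mu_B-\hat\mu_{\rm MI}\to0$. Hence $\hat\mu_B$ is consistent if and only if $\hat\mu_{\rm MI}$ is.*

*Moreover, (A1)–(A3) imply that $\hat\mu_{\rm MI}$ is consistent whenever the Horvitz–Thompson estimator $\sum_iw_iM_i$ is consistent for the population mean of $M$.*

CCCB take the consistency of Horvitz–Thompson estimators as given.

**Theorem 2.** *Under (A1), (A3) and (A4),*

$$\hat\mu_A-\hat\mu_{\rm MI}-\sum_jW_je_j\to0.\tag{2}$$

*Suppose also that (B3) and one of the following conditions hold.*

- *(a) $\max_j\mathbb E[e_j^2\mid\mathcal F,\hat\beta]=O_P(1)$ and $\max_{j\ne l}|\mathbb E[e_je_l\mid\mathcal F,\hat\beta]|\to0$.*
- *(b) (B2′) and (E1)–(E3) hold, and given $\mathcal F$ the $\varepsilon_j$ have densities bounded by a constant $D$.*
- *(c) (B2′), (E1) and (E2) hold, and $\hat\beta\in\delta n^{-1/2}\mathbb Z^p$ for a fixed $\delta>0$.*
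- *(d) (E1) and (E2) hold, the $\varepsilon_j$ are uniformly bounded, and $Q\log(n_{\rm P}n)\to0$. In addition, the sets*
$$\{(x,x',x''):|m(x,b)-m(x',b)|<|m(x,b)-m(x'',b)|\},\qquad b\in\mathbb R^p,$$
*form a class of finite Vapnik–Chervonenkis (VC) dimension.*

*Then $\hat\mu_A-\hat\mu_{\rm MI}\to0$. Hence $\hat\mu_A$ is consistent if and only if $\hat\mu_{\rm MI}$ is.*

The proofs are in Appendices B.1–B.3.

*Remark 1.* (Regarding case (a)) This case contains Theorem 2 of CCCB once its tacit hypotheses are added. Their Appendix B.2 conditions on the covariates and $\hat\beta$, and treats the weights as known. It then uses three bounds uniformly over donors, without deriving them. The $e_j$ are taken to have bounded variances, covariances $O_P(n^{-1})$ and means $O_P(n^{-1})$. These bounds imply (a). By Proposition 1, they do not follow from the printed assumptions.

*Remark 2.* (Regarding cases (b)–(d)) These cases assume nothing about the residuals given $\hat\beta$.

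Case (b) covers the score equations in Appendix A of CCCB, and its partition is used only in the proof. For least squares, take $h(x,b)=x$ and $L(x)=\|x\|$. Suppose that $n^{-1}\sum_j\|X_j\|^2$ and the inverses of the two matrices $n^{-1}\sum_{j\in B_s}X_jX_j^\top$ are $O_P(1)$. Then (E3) holds, and (B2′) and (E2) follow from (E1) and (B3).

Cases (c) and (d) allow discrete outcomes. The VC condition holds whenever $m$ is computed by a bounded number of arithmetic operations, comparisons and exponentials (Karpinski & Macintyre, 1997; Anthony & Bartlett, 1999, Chapter 8). This includes linear and logistic regression. Proposition 1(3) shows that the logarithm in (d) cannot be deleted.

*Remark 3.* (Regarding non-parametric regression) For PMM B, the proof uses the predictions only through $\sum_iw_i|\hat y_i-M_i|\to0$. This condition can replace the uniform convergence assumed in Remark 2 of CCCB.

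### 3.2 Consistency under a misspecified model

Now let $m$ be a continuous working model. Suppose that $\hat\beta\to\beta^*$, and put $M=m(X,\beta^*)$.

**Theorem 3.** *Assume (A3), (A4) and (E2), with $\beta^*$ in place of $\beta_0$, and let $\mathbb E|M|<\infty$. Suppose that two distinct population units satisfy*

$$\mathbb E\big[\,|Y-Y'|\;\big|\;M,M'\big]\le C|M-M'|\quad\text{almost surely}.\tag{D2}$$

*Then $\hat\mu_A-\sum_iw_iY_i\to0$. Hence $\hat\mu_A$ is consistent whenever the Horvitz–Thompson estimator of $\mu_y$ is.*

*Remark 4.* (Regarding Theorem 3) The integrability of $M$ and a bound implying (E2) are used in the original proof, although they are not in its statement. Assumptions (B1)–(B3) are not needed. The proof in Appendix B.4 shows why: (D2) forces $Y$ to be a function of $M$.

## 4 Conclusions

A single inequality controls the matching error of both PMM estimators. It gives the three consistency claims of CCCB under the hypotheses that their arguments use. For PMM A, a change of measure or a union bound then handles the dependence between the matches and the donor residuals.

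We have not treated their variance results or the additional $L^1$ statement in their Theorem 3. We have also not decided whether the logarithm in Theorem 2(d) can be removed for particular unrounded estimators, such as logistic maximum likelihood.

# Appendix

## A Assumptions

The following three examples prove Proposition 1. In each, $k=1$ and $S_{\rm P}$ is a simple random sample drawn independently of the population values and of $S_{\rm NP}$. Assumption (A5) is then immediate, and (A2), (A4) and (B1) follow from the law of large numbers.

### A.1 Regarding assumption (C1)

Let $X$ be standard normal, with distribution function $\Phi$. Let $m(x,b)=\Phi(b+x)$, and let $Y$ be binary with conditional mean $m(X,1)$. Draw the donors by simple random sampling and take any consistent $\hat\beta$. Then (A3) holds with $L=1$. Assumption (C1) holds because $m(X,b)$ has support $[0,1]$ for every $b$.

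Once both outcomes occur among the donors, PMM B imputes $1$ if $\hat\beta+X_i>0$ and $0$ if $\hat\beta+X_i<0$. The Glivenko–Cantelli theorem gives $\hat\mu_B\to\Phi(1)$. However, $\mu_y$ and $\hat\mu_{\rm MI}$ both tend to $\mathbb E\,\Phi(1+X)=\Phi(1/\sqrt2)$.

### A.2 Regarding non-ignorable selection

Let $X$ be uniform on $\{1,2\}$ and let $Y=X+\varepsilon$, where $\varepsilon$ is an independent fair sign. Take $m(x,b)=bx$. Select donors independently with probability $\{1+g(X)\varepsilon\}/2$, where $g(1)=1/2$ and $g(2)=-1/4$.

Among donors, $X$ is still uniform and $\varepsilon$ has conditional mean $g(X)$. Since $g(1)+2g(2)=0$, the variable $X\varepsilon$ is centred among donors as well as in the population. Least squares therefore satisfies (B2) with $\psi=\tfrac25X\varepsilon$.

With probability tending to one, each recipient receives an independent, uniformly chosen donor with the same covariate. Let $n_x$ be the number of donors with $X=x$. Given the data, $Q$ then has mean at most $1/n_{\rm P}+1/\min(n_1,n_2)$, so (B3) holds. Finally, $\hat\mu_A\to\mathbb E[X+g(X)]=13/8$, while $\mu_y$ and $\hat\mu_{\rm MI}$ tend to $3/2$.

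### A.3 Regarding assumption (B2)

Let $X$ be standard normal in $\mathbb R^2$ and let $Y$ be an independent fair sign. Take $m(x,b)=x^\top b$, so that $\beta_0=0$. Draw simple random samples of $n$ donors and $r$ recipients from $N=n^2$ units. The samples are disjoint with probability at least $1-r/n$, and we condition on this event.

First fix $r$. Divide the unit circle into $r$ equal arcs. Choose $4^r$ test directions in each arc, with no two test directions parallel. For a recipient $i$ and a test direction $\theta$, let $J(i,\theta)$ be the donor minimising $|\theta^\top(X_j-X_i)|$.

These finitely many donors are distinct with probability tending to one. To see this, put $J=J(i,\theta)$. Then $\theta^\top(X_J-X_i)\to0$. The component of $X_J$ orthogonal to $\theta$ is standard normal and independent of the recipients. So for $(i',\theta')\ne(i,\theta)$, the variable $\theta'^\top(X_J-X_{i'})$ has a continuous limiting law. Since $\min_j|\theta'^\top(X_j-X_{i'})|\to0$, the probability that $J=J(i',\theta')$ tends to zero.

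Call $\theta$ *good* if $Y_{J(i,\theta)}=1$ for every recipient $i$. The outcomes are independent of the covariates. Hence the probability that some arc has no good direction is at most
$$r(1-2^{-r})^{4^r}+o(1)\le r\exp(-2^r)+o(1).$$
Now let $r\to\infty$ slowly enough that, with probability tending to one, the donors $J(i,\theta)$ are distinct and every arc has a good direction.

Let $\tilde\beta$ be the least squares estimator. Define $\hat\beta$ by rotating $\tilde\beta$ onto the first good direction in its arc, and put $\hat\beta=\tilde\beta$ if there is none. This uses the recipients' covariates, which neither (A1) nor (B2) forbids. We have
$$\|\hat\beta-\tilde\beta\|\le\frac{2\pi}{r}\|\tilde\beta\|=o_P(n^{-1/2}),$$
so (B2) holds with $\psi=XY$.

With probability tending to one, $Q=1/r$ and $\hat\mu_A=1$. Thus (B3) holds. Assumption (E1) holds by construction, and (E2) holds by the Cauchy–Schwarz bound in Section 2.4. Yet $\mu_y$ and $\hat\mu_{\rm MI}$ tend to $0$. ∎

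## B Main results

### B.1 The matching error

For $u\in\mathbb R$, let $d(u)$ be the $k$-th smallest of the distances $|u-s_j|$. The function $d$ is 1-Lipschitz. Put
$$G=\sum_iw_i\,d(\hat y_i),\qquad \Delta=\sum_iw_i|\hat y_i-M_i|.$$
Every donor matched to $i$ has a score within $d(\hat y_i)$ of $\hat y_i$. Therefore

$$\Big|\sum_jW_js_j-\hat\mu_{\rm MI}\Big|\le G.\tag{3}$$

**Lemma 1.** *Suppose that $m$ is continuous, $\hat\beta\to\beta_0$, $\mathbb E|M|<\infty$, and (A3) holds. Then $\Delta\to0$. If (A4) also holds, then $G\to0$ for PMM A, and $G\to0$ for PMM B under (C1′).*

*Proof.* When $\hat\beta\in\mathcal U$, we have $\Delta\le\|\hat\beta-\beta_0\|\sum_iw_iL(X_i)$. This tends to zero by (1).

Let $T=m(\operatorname{supp}X,\beta_0)$ for PMM A and $T=\operatorname{supp}Y$ for PMM B. In both cases $M\in T$ almost surely. Also, $d(a)\to0$ for each fixed $a\in T$. For PMM B, this is (A4). For PMM A, write $a=m(x,\beta_0)$ with $x\in\operatorname{supp}X$. Then (A4) supplies $k$ donors in any neighbourhood of $x$, and continuity at $(x,\beta_0)$ makes their scores close to $a$.

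Take a dense sequence $a_1,a_2,\dots$ in $T$, and put $\rho_r(u)=\min_{t\le r}|u-a_t|$. The Lipschitz property of $d$ gives

$$G\le\Delta+\Big(\sum_iw_i\Big)\max_{t\le r}d(a_t)+\sum_iw_i\,\rho_r(M_i).$$

For fixed $r$, the first two terms tend to zero. By (1), the third has mean $\mathbb E\rho_r(M)$ for every $N$. This mean tends to zero as $r\to\infty$ by dominated convergence, since $\rho_r(M)\le|M-a_1|$. Markov's inequality completes the proof. ∎

### B.2 Proof of Theorem 1

Here $s_j=Y_j$, so (3) and Lemma 1 give $|\hat\mu_B-\hat\mu_{\rm MI}|\le G\to0$.

For the last claim, let $\bar M$ be the population mean of $M$. Then
$$|\hat\mu_{\rm MI}-\mu_y|\le\Delta+\Big|\sum_iw_iM_i-\bar M\Big|+|\bar M-\mu_y|.$$
The three terms vanish by Lemma 1, by hypothesis and by (A2), respectively. ∎

### B.3 Proof of Theorem 2

Here $s_j=Y_j-e_j$, so (3) and Lemma 1 give (2). It remains to show that $Z=\sum_jW_je_j\to0$.

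**Case (a).** The weights are determined by $(\mathcal F,\hat\beta)$, so
$$\mathbb E[Z^2\mid\mathcal F,\hat\beta]\le O_P(1)\,Q+o_P(1)\Big(\sum_jW_j\Big)^2\to0.$$
Hence $\mathbb P[|Z|>t]\le\mathbb E\min\{1,\,t^{-2}\mathbb E[Z^2\mid\mathcal F,\hat\beta]\}\to0$ for every $t>0$.

**Preparation for the other cases.** Let $W_j(b)$ be the weights obtained by matching with $b$ in place of $\hat\beta$. They are determined by $\mathcal F$ and $b$. For $B\subset S_{\rm NP}$, put
$$R_B(b)=\sum_{j\in B}W_j(b)\,\varepsilon_j,\qquad Q(b)=\sum_jW_j(b)^2,\qquad \varepsilon_B=(\varepsilon_j)_{j\in B}.$$
By (A3) and (E2), $Z-R_{S_{\rm NP}}(\hat\beta)\to0$. It is therefore enough to show that $R_{S_{\rm NP}}(\hat\beta)\to0$.

**Lemma 2.** *Assume (E1). Let the set $B\subset S_{\rm NP}$ and the measure $\lambda$ on $\mathbb R^p$ be determined by $\mathcal F$, and let $\lambda$ have total mass at most a constant $K$. Suppose that an event $E$ satisfies*
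$$\mathbb P[\hat\beta\in\cdot\,,\,E\mid\mathcal F,\varepsilon_B]\le\lambda(\cdot)\quad\text{almost surely}.$$
*Then, for all $t,q>0$,*

$$\mathbb P[|R_B(\hat\beta)|>t]\le1-\mathbb P[E]+\mathbb P[Q>q]+K\sigma^2q/t^2.\tag{4}$$

*Proof.* The set $A=\{b:|R_B(b)|>t,\ Q(b)\le q\}$ is determined by $(\mathcal F,\varepsilon_B)$. For fixed $b$, Chebyshev's inequality gives $\mathbb P[b\in A\mid\mathcal F]\le\sigma^2q/t^2$. By the hypothesis and Fubini's theorem,
$$\mathbb P[\hat\beta\in A,\,E]\le\mathbb E\lambda(A)=\mathbb E\int\mathbb P[b\in A\mid\mathcal F]\,\lambda(db)\le K\sigma^2q/t^2.\qquad∎$$

In cases (b) and (c), we apply (4) to events $E_c$ such that $\liminf_N\mathbb P[E_c]\to1$ as $c\to\infty$. The constant $K$ will depend on $c$ but not on $N$. Letting $N\to\infty$, then $q\to0$, then $c\to\infty$ gives $R_B(\hat\beta)\to0$, by (B3). Write $V$ for the closed ball of radius $c/\sqrt n$ around $\beta_0$.

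**Case (b).** We use Theorem 1.1 of Rudelson and Vershynin (2015):

> If a random vector $\xi$ has independent coordinates with densities bounded by $D$, and a matrix $P$ has $p$ orthonormal rows, then $P\xi$ has a density bounded by $(C_0D)^p$, where $C_0$ is an absolute constant.

Let $E_c$ be the event that $U(\hat\beta)=0$, that $\hat\beta\in V\subset\mathcal U$, and that the three $O_P(1)$ quantities in (E3) are at most $c$. Condition on $(\mathcal F,\varepsilon_{B_1})$, and put $\tau=\mathbb P[\hat\beta\in\cdot\,,E_c\mid\mathcal F,\varepsilon_{B_1}]$. We may assume that $V\subset\mathcal U$ and that the matrix bounds hold, since otherwise $\tau=0$.

For fixed $b\in\mathcal U$, the vector $\sqrt n\,U(b)$ equals a constant plus $H\varepsilon_{B_2}$. Here $H$ has columns $h(X_j,b)/\sqrt n$ for $j\in B_2$. The eigenvalues of $HH^\top$ are at least $1/c$. Applying the cited theorem to $P=(HH^\top)^{-1/2}H$ shows that $\sqrt n\,U(b)$ has a density bounded by $(C_0D\sqrt c)^p$.

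On $E_c$, the inequality $\|\hat\beta-b\|\le r$ implies $\|\sqrt n\,U(b)\|\le c\sqrt n\,r$. Hence every ball $I$ centred in $\mathcal U$ satisfies
$$\tau(I)\le\kappa\,n^{p/2}\operatorname{vol}(I),\qquad \kappa=(C_0Dc^{3/2})^p.$$
Since $\tau$ is supported on $V$, its convolution with the uniform law on a small ball has density at most $\kappa n^{p/2}$. Letting the radius tend to zero gives the same bound for $\tau$.

Lemma 2 therefore applies with $B=B_1$ and $\lambda=\kappa n^{p/2}\operatorname{vol}(\cdot\cap V)$. The total mass of $\lambda$ does not depend on $n$, so $R_{B_1}(\hat\beta)\to0$. Exchanging $B_1$ and $B_2$ gives $R_{B_2}(\hat\beta)\to0$, and we add the two limits.

**Case (c).** Take $B=S_{\rm NP}$ and $E_c=\{\hat\beta\in V\}$. Let $\lambda$ be counting measure on $V\cap\delta n^{-1/2}\mathbb Z^p$. Lemma 2 applies with $K=(2c/\delta+1)^p$.

**Case (d).** This is the usual VC union bound. Suppose that $|\varepsilon_j|\le c$, let $v$ be the VC dimension, and put $\ell=\log(n_{\rm P}n^2+1)$. Given $\mathcal F$, the weights are determined by distance comparisons on $n_{\rm P}n^2$ triples. By Sauer's lemma, at most $\exp(v\ell)$ weight vectors occur as $b$ varies.

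Fix $t>0$ and put $q=t^2/\{2c^2(v+1)\}$. For each weight vector with $Q(b)\le q/\ell$, Hoeffding's inequality gives
$$\mathbb P[|R_{S_{\rm NP}}(b)|>t\mid\mathcal F]\le2\exp\{-(v+1)\ell\}.$$
Summing over these vectors yields
$$\mathbb P[|R_{S_{\rm NP}}(\hat\beta)|>t]\le\mathbb P[\ell Q>q]+2\,\mathbb E\exp(-\ell)\to0.\qquad∎$$

### B.4 Proof of Theorem 3

Let $P_u$ be the law of $Y$ given $M=u$, and put $\gamma(u,v)=\iint|y-y'|\,P_u(dy)P_v(dy')$. By the triangle inequality and (D2),
$$\gamma(u,u)\le2\gamma(u,v)\le2C|u-v|$$
for almost every pair $(u,v)$ under the law of $(M,M')$. For almost every $u$, the admissible values of $v$ have full measure and so come arbitrarily close to $u$. Thus $\gamma(u,u)=0$, which means that $Y$ is almost surely a function of $M$.

Condition (D2) now says that $|Y-Y'|\le C|M-M'|$ almost surely. This holds simultaneously for all pairs of population units, and hence for the matched pairs. When $\hat\beta\in\mathcal U$, it follows that
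$$\Big|\hat\mu_A-\sum_iw_iY_i\Big|\le C\sum_i\frac{w_i}{k}\sum_{t=1}^k|M_{\nu(i,t)}-M_i|\le C\Big(\|\hat\beta-\beta^*\|\sum_jW_jL(X_j)+G+\Delta\Big).$$
The right-hand side tends to zero by (E2) and Lemma 1, applied with $\beta^*$ in place of $\beta_0$. ∎
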